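# Safe Dual Control with Return Plans: The Price of Sequential Exploration and Exploitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn its dynamics in phases: fix a model, set out, return to a safe set, and update the model. We ask how much this loses against dual control, which learns and replans at every step. We consider nonlinear systems with Gaussian noise, running costs bounded above and away from zero, and an unknown term that is linear in parameters drawn from a known prior. Suppose some dual controller reaches the goal with expected cost $C$ and small joint failure probability $\delta$. Suppose also that it keeps these bounds from any start in the safe set and when recalled there at any time. For Gaussian, Gaussian process, and compactly supported log-concave priors, we give a sequential algorithm that knows only the ratio $C/\delta$ of that controller and multiplies both its cost and its failure probability by $O(1+\Gamma\log^2(C/\delta))$. Here $\Gamma$ is the maximal information gain in $\lceil C/\delta\rceil$ steps. Each phase solves an ordinary control problem in the physical state and one counter. No smoothness, safety margin, or excitation condition is needed. If the system can be reset, the guarantee holds against every controller, with the cost of one reset added to $C$. For Gaussian priors, the factor is optimal in the worst case up to logarithms, both among sequential controllers and among controllers that query the model polynomially often.

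## I. Introduction

Consider a free-flying robot that must carry an unfamiliar payload past obstacles. It may have to run experiments before any route is safe enough, and each experiment carries its own risk. The best policy weighs every input by what it achieves, what it endangers, and what it reveals. This is the dual control problem [2], [3], whose dynamic program runs over posterior distributions on the dynamics.

Lew, Sharma, Harrison, Bylard, and Pavone [1] proposed a tractable substitute, SEELS. It runs informative trajectories that return to a safe set $\mathcal X_0$, updates its model between them, and heads for the goal once it can certify a route. They prove that it is safe and leave two questions open. First, arrival at the goal is guaranteed only if a route eventually becomes certifiable. Second, the loss from separating exploration and exploitation is not quantified. Both questions ask whether a sequential method can do what a safe learning controller could do.

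**Contributions:** We answer this for Gaussian noise, a known prior on linear parameters, and running costs in $[1,\ell_{\max}]$. The comparison is with *recallable* dual controllers, which can be called back to $\mathcal X_0$ at any time (Definition 1). Below, $\lambda$ is a failure penalty of order $C/\delta$, and $\Gamma$ is the maximal information gain in $\lambda$ steps.

- *Prediction:* For Gaussian or compactly supported log-concave priors, a frozen nominal model predicts the penalized cost of every controller within a factor of three, until about $1/\log^2\lambda$ units of information have been collected (Theorem 1).
- *Control:* For these priors, a sequential algorithm built on this budget is within a factor $O(1+\Gamma\log^2\lambda)$ of every recallable controller in penalized cost. With $\lambda=\lceil C/\delta\rceil$, this bounds cost and failure probability separately, and failure includes not arriving. For arbitrary compactly supported priors, the factor is $O(1+\Gamma(\Gamma+\log\lambda)\log\lambda)$ (Theorem 2 and Corollary 1).
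- *Limits:* There are systems with Gaussian priors on which every sequential controller loses a factor $\Gamma$, up to logarithms. The same holds for every controller that makes polynomially many model queries. Without a way back to $\mathcal X_0$, the latter controllers can be forced to fail with constant probability although the optimal risk is arbitrarily small (Theorems 3 and 4).

**Organization:** Section II reviews earlier work and Section III states the problem. Section IV gives the prediction guarantee, Section V the algorithm, and Section VI the lower bounds. Section VII concludes.

**Notation:** We write $z=(x,u)$, $|v|$ for the Euclidean norm, and $\|v\|_A^2=v^\top Av$. Logarithms are natural. Spaces and problem data are Borel, and policies are universally measurable.

## II. Related Work

**Safe dynamics learning:** Keeping a plan that returns to a safe set is the basis of [1], [4], [5], [6]. Several methods also guarantee progress. ActSafe [7] competes with the policies reachable by Lipschitz expansions of a safe seed, with a margin. Prajapat et al. [5] explore a connected component of the policies that are safe with a margin, without resets. SOOPER [8] bounds regret given a safe prior policy, and [9] proves finite exploration for uncertain last-layer outputs. Their performance benchmarks know the true model. Saligrama [10] shows that such a benchmark can be out of reach for every safe learner. Our benchmark must itself learn, so we need no condition that makes safe learning possible.

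**Approximating Bayes-optimal control:** Kolter and Ng [11] approach the Bayes-optimal value of tabular problems within an additive error $\varepsilon$, for all but a number of steps polynomial in $1/\varepsilon$. An additive error must be of order $\delta$ to control a failure probability $\delta$. The closest multiplicative results concern adaptive travelling salesman problems [12] and the Bayesian Canadian traveller problem [13]. These algorithms make tours that finish the task or reduce the uncertainty, and have polylogarithmic ratios. They assume finitely many scenarios, exact observations, and deterministic motion on a graph. We know of no earlier published multiplicative guarantee on both the cost and the risk of dual control for noisy nonlinear systems.

**Techniques:** The alternative "succeed or learn something" goes back to Kearns and Singh [14], and information thresholds appear as planning constraints in [5], [9]. We count phases by determinants and use the mixture martingale of [15]. Gaussian changes of measure are used for nonlinear control in [16]. Transferring small probabilities through moments of a likelihood ratio is familiar from Rényi differential privacy [17]. Hiding a random subset from an oracle is a standard lower-bound device [18].

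## III. Problem Formulation

The system is

$$y_t=\Phi(x_t,u_t)\theta+w_t,\qquad x_{t+1}=f(x_t,u_t,y_t). \tag{1}$$

The maps $f$ and $\Phi$ are known. The parameter $\theta\in\mathbb R^D$ is drawn once, and the $w_t\sim\mathcal N(0,I_n)$ are independent of each other and of $\theta$. The controller observes the states and the measurements $y_t$, and it may randomize. Admissible inputs may depend on the state.

The last-layer model of [1] with Gaussian disturbances has this form. In the notation of [1], take

$$y_{i,t}=(x_{i,t+1}-h_i-\bar\theta_{i,0}^\top\phi_i)/\sigma_i,$$

and let $\Phi$ be block diagonal with rows $\phi_i^\top\Lambda_{i,0}^{-1/2}$. Then $D=nd$, and the meta-learned prior becomes standard normal.

The mission ends when the state enters $\mathcal X_{\rm goal}\subseteq\mathcal X_{\rm free}$, when it leaves $\mathcal X_{\rm free}$, or when the controller halts. Each step costs $\ell(x,u)\in[1,\ell_{\max}]$. Let $\mathrm{Cost}$ be the expected total running cost, and let $\mathrm{Risk}$ be the probability that the mission does not end in $\mathcal X_{\rm goal}$. Both average over the prior. The problem of [1] is the following.

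**Chance-Constrained Optimal Control Problem (CC-OCP)**

$$\min\ \mathrm{Cost}\qquad\text{subject to (1) and}\quad \mathrm{Risk}\le\delta .$$

**Assumption 1 (Prior) (A1).** The law of $\theta$ is known and is one of the following.

(a) The coordinates are independent standard normals. We allow $D=\infty$ with square-summable rows of $\Phi$, which covers Gaussian processes.

(b) $D<\infty$, and $\theta$ has a log-concave density supported in the unit ball.

(c) $D<\infty$, and $\theta$ has an arbitrary law on the unit ball.

Other bounded supports are handled by rescaling $\Phi$.

**Assumption 2 (Plans) (A2).** The initial state $x(0)$ lies in a set $\mathcal X_0\subseteq\mathcal X_{\rm free}\setminus\mathcal X_{\rm goal}$. Every nonterminal state $x$ has a nonempty family $\Pi(x)$ of *plans*. A plan $p$ is an open-loop or state-feedback law lasting between $1$ and $H$ steps, with first input $u(p)$.

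To *complete* a plan is to apply it until it or the mission ends. The completion fails if it leaves $\mathcal X_{\rm free}$ or finishes outside $\mathcal X_0\cup\mathcal X_{\rm goal}$. No plan is assumed to be safe.

A *receding-horizon controller* uses its whole history at each time $t$ to halt or to choose $p_t\in\Pi(x_t)$, and it applies only $u(p_t)$. *Recalling* it at a stopping time $\tau$ means completing $p_\tau$ and ending the run. The decision to recall may depend on $p_\tau$. A recalled run that finishes its plan in $\mathcal X_0$ has not failed.

**Definition 1.** A receding-horizon controller is *$(C,\delta)$-recallable* if there are functions $\bar C,\bar r$ with $\mathbb E\bar C(\theta)\le C$ and $\mathbb E\bar r(\theta)\le\delta$ such that the following holds. For every $\theta$, every start in $\mathcal X_0$, and every bounded stopping time, the recalled run has expected running cost at most $\bar C(\theta)$ and failure probability at most $\bar r(\theta)$.

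Taking $\tau=t\to\infty$ shows that such a controller, left alone, has $\mathrm{Cost}\le C$ and $\mathrm{Risk}\le\delta$. It may update its posterior at every step, use unlimited computation, and never actually return. The terminal constraints in [1], [4], [5] are designed to provide this kind of recall. With a reset input, every controller qualifies (Corollary 1).

## IV. Frozen Models & Prediction Guarantees

### A. Posterior and information gain

Fix an integer penalty

$$\lambda\ge\max\{50,H,\ell_{\max}\}. \tag{2}$$

The *loss* of a run is its running cost, plus $\lambda$ if it fails. Put $\Lambda_t=I+\sum_{j<t}\Phi(z_j)^\top\Phi(z_j)$, and let $\Gamma<\infty$ satisfy

$$\tfrac12\log\det\Big(I+\sum_{j<\lambda}\Phi(z_j)^\top\Phi(z_j)\Big)\le\Gamma$$

for all nonterminal pairs $z_0,\dots,z_{\lambda-1}$.

If $\Phi$ has Frobenius norm at most $R$, one can take $\Gamma=\frac D2\log(1+\lambda R^2/D)$. For a squared-exponential kernel on a compact set of fixed dimension, $\Gamma$ is polylogarithmic in $\lambda$ [19, Theorem 5].

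Set $K=3$ under A1(a) or A1(b), and $K=\lambda^3e^{\Gamma+1}$ under A1(c). The *information budget* is

$$s=\frac1{48\log\lambda\,(6\log\lambda+\log K)}. \tag{3}$$

The *frozen model* at time $t$ is a triple $(b,m,a)$:

- $b$ is the posterior law of $\theta$.
- $m(z)=\Phi(z)\mu_t$ is the nominal measurement. Under A1(a) and A1(c), $\mu_t=\Lambda_t^{-1}\sum_{j<t}\Phi(z_j)^\top y_j$. Under A1(b), $\mu_t$ is the mean of the law proportional to $e^{-|\theta|^2/2}b(d\theta)$.
- $a(z)$ is the smallest positive multiple of $s/(2\lambda)$ that is at least $\operatorname{tr}\big(\Phi(z)\Lambda_t^{-1}\Phi(z)^\top\big)$.

Call the model *concentrated* if

$$\int\exp\Big(\frac{|\Phi(z)\theta-m(z)|^2}{4a(z)}\Big)\,b(d\theta)\le K\quad\text{for every }z. \tag{4}$$

**Lemma 1.** Under A1(a) or A1(b), the frozen model is always concentrated. Under A1(c), for any controller and any stopping time $T$, the probability that $T\le\lambda$ and the model at time $T$ is not concentrated is at most $\lambda^{-3}$.

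### B. Multiplicative prediction guarantees

Fix a frozen model, a start in $\mathcal X_0$, and a receding-horizon controller $\pi$. Restart the clock, and recall $\pi$ at

$$\tau=\min\Big\{t:\ \sum_{j\le t}a\big(x_j,u(p_j)\big)>s\Big\}. \tag{5}$$

We call this run a *phase*. The step that would exceed the budget is the first step of the completed plan. Since $a\ge s/(2\lambda)$, at most $2\lambda$ steps precede the recall. The loss of a phase therefore lies in $[1,4\lambda^2]$.

We compare two expected losses of a phase.

- The *true value* $V(\pi)$ draws $\theta\sim b$ and uses (1) throughout.
- The *nominal value* $W(\pi)$ uses $y_t=m(z_t)+w_t$ before the recall. It then draws an independent $\theta\sim b$ and completes $p_\tau$ under (1).

**Theorem 1 (Multiplicative certainty equivalence).** If the frozen model is concentrated, then every receding-horizon controller $\pi$ satisfies

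$$\tfrac13W(\pi)\le V(\pi)\le3W(\pi).$$

Lemma 1 and Theorem 1 are proved in the Appendix. A total variation argument gives a probability error of order $\sqrt s$, which the penalty multiplies by $\lambda$. It would require a budget polynomially small in $1/\lambda$. Theorem 1 instead bounds the likelihood ratio by a constant outside an event of probability $O(\lambda^{-3})$.

We will need both inequalities. The upper bound transfers nominal policies to the real system. The lower bound transfers dual controllers to the nominal system, where there is nothing to learn.

## V. Sequential Control with an Information Budget (SCIB)

### A. The planning problem of one phase

Each phase solves the following problem.

**Budget-OCP:** find a possibly randomized $\pi$ with $W(\pi)\le2\inf_{\pi'}W(\pi')$.

It asks for the cheapest way to reach the goal, or else to spend the budget and return. It plays the roles of both the reaching problem and the exploration problem of [1].

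Let $C_b(x,p)$ be the expected loss of completing $p$ from $x$ when $\theta\sim b$. Under the nominal dynamics, the history is independent of $\theta$. Budget-OCP is therefore a fully observed Markov decision problem in $x$ and the spent budget $A$. Its value $W^*$ is $0$ on $\mathcal X_{\rm goal}$ and $\lambda$ outside $\mathcal X_{\rm free}$. Elsewhere,

$$W^*(x,A)=\min\Big\{\lambda,\ \inf_{p\in\Pi(x)}G(x,A,p)\Big\},$$

where, with $z=(x,u(p))$,

$$G(x,A,p)=\begin{cases}C_b(x,p),&A+a(z)>s,\\[2pt] \ell(z)+\mathbb E\,W^*\big(f(z,m(z)+w),\,A+a(z)\big),&\text{otherwise.}\end{cases} \tag{6}$$

The counter $A$ increases strictly and takes at most $2\lambda+1$ values. Finite-horizon Borel problems with bounded costs have $\varepsilon$-optimal Markov policies [20, Chapter 8]. Since the optimal value is at least $1$, Budget-OCP has a Markov solution.

### B. The algorithm

**Algorithm 1 (SCIB).** *Input:* the model, the prior, the plans, and $\lambda$ satisfying (2).

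1. Form the frozen model from all data collected so far.
2. Solve Budget-OCP from the current state.
3. Apply the solution to the system, and recall it at the time (5).
4. If the goal has been reached or the phase has failed, stop.
5. If at least $\lambda$ steps have elapsed in total, halt. Otherwise return to step 1.

Every ending other than arrival at the goal is counted in $\mathrm{Risk}$.

### C. Cost and risk guarantees

**Theorem 2 (Competitiveness with dual control).** Assume A1, A2, and (2), and put $\rho=40(1+5\Gamma/s)$. For every pair $(C,\delta)$ for which a $(C,\delta)$-recallable controller exists, SCIB satisfies

$$\mathrm{Cost}+\lambda\,\mathrm{Risk}\le\rho\,(C+\lambda\delta).$$

Under A1(a) or A1(b), $\rho=O(1+\Gamma\log^2\lambda)$. Under A1(c), $\rho=O(1+\Gamma(\Gamma+\log\lambda)\log\lambda)$. The implied constants are absolute.

*Proof.* We bound the number of phases and then the loss of each. Let $t_k$ be the start time of phase $k$, with $t_k=\infty$ if that phase does not occur. Let $\mathcal F_k$ be the information available at $t_k$. By step 5, every finite $t_k$ is less than $\lambda$.

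*Number of phases:* Suppose $t_{k+1}<\infty$. Then phase $k$ was recalled and executed the step that exceeded its budget, so its values $a(z_t)$ sum to more than $s$. It had fewer than $\lambda$ steps, so rounding accounts for less than $s/2$ of that sum. The positive semidefinite matrix

$$M_k=\Lambda_{t_k}^{-1/2}(\Lambda_{t_{k+1}}-\Lambda_{t_k})\Lambda_{t_k}^{-1/2}$$

therefore has trace greater than $s/2$. Hence

$$\frac{\det\Lambda_{t_{k+1}}}{\det\Lambda_{t_k}}=\det(I+M_k)\ge1+\operatorname{tr}M_k>1+s/2 .$$

Since $\log\det\Lambda_t\le2\Gamma$ for $t\le\lambda$, and $\log(1+s/2)\ge0.4s$, there are at most $N=1+5\Gamma/s$ phases.

*Loss of a phase:* Let $\pi^\circ$ be the recallable controller. Put $\bar J=\bar C+\lambda\bar r$ and $J=C+\lambda\delta$. Every run has loss at least $1$, so $1\le\mathbb E\bar J(\theta)\le J$.

Condition on $\mathcal F_k$, on the event that phase $k$ occurs and its model is concentrated. The conditional law of $\theta$ is $b$, and future noise is independent of the past. The conditional expected loss of the phase is thus $V(\pi_k)$, where $\pi_k$ solves Budget-OCP.

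One competitor in Budget-OCP is $\pi^\circ$, started afresh from $x_{t_k}\in\mathcal X_0$ with no data. For the given frozen model, (5) is a bounded stopping time for this run. Definition 1 gives $V(\pi^\circ)\le\int\bar J\,db$. Applying Theorem 1 twice,

$$V(\pi_k)\le3W(\pi_k)\le6W(\pi^\circ)\le18V(\pi^\circ)\le18\,\mathbb E[\bar J(\theta)\mid\mathcal F_k].$$

By Lemma 1, the event that phase $k$ occurs with a model that is not concentrated contributes at most $4\lambda^2\lambda^{-3}\le1$ to its expected loss. Counting the loss as zero when the phase does not occur, the expected loss of phase $k$ is at most $18J+1\le19J$.

*Summation:* The expected sum of the phase losses is at most $19NJ$. A halt in step 5 adds the penalty $\lambda$, but only after a running cost of at least $\lambda$ has been paid. It therefore at most doubles the loss. The total is at most $38NJ\le\rho J$. The orders of $\rho$ follow from (3). ∎

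**Corollary 1.** Under the assumptions of Theorem 2, the following hold.

1. *Chance constraint.* Suppose that a $(C,\delta)$-recallable controller exists and that $\lambda=\lceil C/\delta\rceil$ satisfies (2). Then SCIB has $\mathrm{Cost}\le3\rho C$ and $\mathrm{Risk}\le2\rho\delta$.
2. *Unrestricted dual control.* Suppose that $\mathcal X_0=\{x(0)\}$, and that a reset input of cost at most $c$ returns every nonterminal state to $x(0)$. Let the plans be "apply any input, then reset". Then every controller with $\mathrm{Cost}\le C$ and $\mathrm{Risk}\le\delta$ is $(C+c,\delta)$-recallable.
3. *Safety on infeasible tasks.* Suppose that each state of $\mathcal X_0$ has a one-step plan of cost $c$ that retires the robot safely to an extra goal state. Then SCIB leaves $\mathcal X_{\rm free}$ with probability at most $\rho c/\lambda$, whether or not the original goal is reachable.

*Proof.* For part 1, use $\lambda\delta\le2C$ and $C/\lambda\le\delta$. For part 2, a recalled run is an initial segment of the original run followed by at most one reset. For part 3, retiring at once is $(c,0)$-recallable. ∎

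Part 1 replaces the hypothesis of eventual feasibility in [1]. If any recallable learner can do the task, then SCIB does it too, with the stated factors. This holds even if that learner relies on a long chain of experiments, each made safe by the previous ones.

### D. Implementation and practical considerations

The recursion (6) has no belief state. The dimension $D$ enters only through the evaluation of $m$, $a$, and $C_b$.

**Proposition 1.** Assume A1(a) with $D<\infty$, and suppose there are finitely many states and plans. Then SCIB can be run with a number of arithmetic operations, Gaussian samples, and evaluations of the problem data that is polynomial in $n$, $D$, $\lambda$, and the numbers of states and plans.

*Proof.* By simulation, estimate each nominal transition law within $\lambda^{-5}$ in total variation, and each $C_b(x,p)$ within $1/10$. By Hoeffding's inequality, polynomially many samples achieve this except with probability $\lambda^{-3}$. When the estimates are accurate, the value of each Markov policy changes by at most

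$$4\lambda^2\cdot2\lambda\cdot\lambda^{-5}+1/10<1/5.$$

Solve the estimated recursion (6) exactly. Averaged over the samples, the resulting policy has nominal value at most $\inf W+2/5+4/\lambda\le2\inf W$. There are at most $\lambda$ phases. ∎

For continuous states, Budget-OCP is a nonlinear stochastic control problem, and we assume a solver for it. If the solver achieves a factor $\kappa\ge2$ instead of $2$, the same proof multiplies $\rho$ by $\kappa/2$.

The constants have not been optimized. Under A1(a), the leading term of $\rho$ is about $6\cdot10^4\,\Gamma\log^2\lambda$, so the numerical risk bound is informative only for very small $\delta$. The actual risk of SCIB can be estimated before deployment by simulating from the prior.

## VI. Lower Bounds

Fix $D$ divisible by $4$ and $0<\varepsilon\le1/D$. Put

$$r=2\sqrt{\log(2D/\varepsilon)},\qquad B=16r .$$

Both constructions have the form (1), with $\theta\sim\mathcal N(0,I_D)$ and unit running costs. Their measurements are sensor readings that are not stored in the state. To *measure* $\theta_j$ is to observe $B\theta_j$ plus standard normal noise. A *trial* is a step that crashes with probability $\varepsilon$, decided by a pure-noise coordinate of $y$.

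We use two Gaussian estimates.

- Two measurements of the same coordinate differ by more than $r$ with probability at most $2e^{-r^2/4}=\varepsilon/D$.
- A number chosen independently of $\theta_j$ lies within $r$ of a new measurement of $\theta_j$ with probability at most $2r/(\sqrt{2\pi}B)\le1/16$.

**Lemma 2.** Suppose that certain steps other than trials are designated as *guesses*. Suppose that the first guess crashes with probability at least $3/4$, given the states and inputs up to it. Suppose also that success without a guess requires surviving $q$ trials, where $\varepsilon q\le1$. Then $\mathrm{Risk}\ge\varepsilon q/2$. If $\mathrm{Risk}\le1/4$, then the controller succeeds without a guess with probability at least $5/12$.

*Proof.* Watch the run until a guess, a fatal trial, or the $q$-th survived trial. Let $\beta$ and $\gamma$ be the probabilities of stopping for the second and third reasons. In the remaining case, the controller either guesses or never succeeds. Thus

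$$\mathrm{Risk}\ge\tfrac34(1-\beta-\gamma)+\beta .$$

Each of the first $q$ trials is begun during the watch with probability at least $\gamma$, so $\beta\ge\varepsilon q\gamma$. Hence

$$\mathrm{Risk}\ge\tfrac34(1-\beta-\gamma)+\tfrac12\beta+\tfrac12\varepsilon q\gamma\ge\tfrac12\varepsilon q.$$

If $\mathrm{Risk}\le1/4$, a guess occurs with probability at most $1/3$, and $3/4-1/3=5/12$. ∎

### A. Sequential controllers

Call a controller *sequential* if it does not use a measurement before its next visit to $\mathcal X_0$. It may use all past states and inputs, and unlimited computation. SCIB with Markov solutions of Budget-OCP is sequential.

**Theorem 3 (Price of separation).** There is a system with a unit-cost reset that has a $(2D+2,\,2\varepsilon)$-recallable controller, and on which every sequential controller has $\mathrm{Risk}\ge\varepsilon D/2$. Every sequential controller with $\mathrm{Risk}\le1/4$ also has $\mathrm{Cost}\ge D^2/3$.

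*Proof.* The set $\mathcal X_0$ is a single home state. Leaving it is a trial and begins a *trip* along a corridor of $D$ sections. Section $j$ takes two steps.

1. The first step measures $\theta_j$ and leads to gate $j$.
2. At the gate, the controller enters a number $v$, and $\theta_j$ is measured again. The robot passes if this measurement is within $r$ of $v$, and crashes otherwise.

Gate $D$ leads to the goal. The reset is always available and measures nothing. The plans are those of Corollary 1, part 2.

The controller that enters its latest measurement at each gate takes at most $2D+1$ steps. It fails with probability at most $\varepsilon+D\cdot\varepsilon/D$. By Corollary 1, it is $(2D+2,2\varepsilon)$-recallable.

Now take a sequential controller. Call an attempt at gate $j$ a guess if $\theta_j$ was first measured on the current trip. Up to that attempt, $\theta_j$ has affected only one measurement, which has influenced neither the states nor the inputs. Given these, $\theta_j$ is still standard normal, so the guess crashes with probability at least $15/16$.

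In a successful run without guesses, the $D$ coordinates are first measured on $D$ different trips. The trip that first measures $\theta_j$ takes at least $2j$ steps. Such a run survives at least $D$ trials and takes at least $D^2$ steps. Lemma 2 with $q=D$ gives both claims. ∎

### B. Controllers with few model queries

We now allow any adaptive controller, but give it access to $f$ only through evaluations at arguments of its choice. It knows all other problem data.

**Theorem 4 (Price of tractability).** Let $1\le k<D/4$. There is a family of systems with one nonterminal state, each having a $(k+1,(k+1)\varepsilon)$-recallable controller, such that every controller that evaluates $f$ fewer than $2^{k-1}$ times satisfies the following.

1. On some system in the family, $\mathrm{Risk}\ge\varepsilon D/16$.
2. If $\mathrm{Risk}\le1/8$ on every system in the family, then $\mathrm{Cost}\ge D/20$ on some system.
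3. If the systems are modified by an irreversible counter that permits only $k$ trials, then $\mathrm{Risk}\ge3/8$ on some modified system, although its optimal risk is at most $(k+1)\varepsilon$.

*Proof.* The systems are indexed by the sets $S\subseteq\{1,\dots,D\}$ of size $k$. Plans are single inputs, of two kinds.

- The input $\mathrm{probe}(j)$ is a trial that measures $\theta_j$ and, if survived, stays at home.
- The input $\mathrm{go}(v)$, for $v\in\mathbb R^D$, measures every coordinate. Let $U=\{j:|y_j-v_j|\le r\}$. The robot reaches the goal if $|U|\ge D/2$ or $S\subseteq U$, and crashes otherwise.

A controller designed for $S$ probes each $j\in S$ and enters the results in $v$. It takes at most $k+1$ steps and fails with probability at most $k\varepsilon+k\varepsilon/D\le(k+1)\varepsilon$. A recall only shortens this run.

Define a *null system* by deleting the alternative $S\subseteq U$. On it, call $\mathrm{go}$ a guess if it follows fewer than $D/4$ probes. A successful guess needs more than $D/4$ unprobed coordinates in $U$. Their conditional expected number is at most $D/16$. By Markov's inequality, a guess crashes with probability at least $3/4$.

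Lemma 2 with $q=D/4$ shows that the null system has $\mathrm{Risk}\ge\varepsilon D/8$. It also has $\mathrm{Cost}\ge5D/48$ whenever $\mathrm{Risk}\le1/4$. With the counter, every $\mathrm{go}$ is a guess, so $\mathrm{Risk}\ge3/4$.

To transfer these bounds, fix $\theta$, the noise, and the controller's random seed, and run the controller on the null system. Its queries and its real final step involve at most $2^{k-1}$ sets $U$. The run on system $S$ is identical unless one of these sets has $|U|<D/2$ and contains $S$. For uniformly random $S$, each set does so with probability at most

$$\binom{D/2}{k}\Big/\binom Dk\le2^{-k}.$$

The runs therefore agree for at least half of the sets $S$. Averaged over $S$, both $\mathrm{Risk}$ and $\mathrm{Cost}$ are at least half of their null values. This proves parts 1 and 3. In part 2, the hypothesis forces the null risk to be at most $1/4$, so the average cost is at least $5D/96\ge D/20$. ∎

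Budget-OCP is easy on the unmodified family. The posterior is a product of Gaussians, and success is monotone in $U$. The best $v$ is therefore the nominal measurement, in either case of (6). Only $D+1$ plans matter in each phase, and Proposition 1 applies.

Take $\varepsilon=D^{-3}$. In both constructions, $\lambda=\lceil C/\delta\rceil$ is polynomial in $D$, and we may take $\Gamma=\frac D2\log(1+\lambda B^2)=O(D\log D)$. SCIB loses a factor $O(D\log^3D)$. Every sequential controller loses $\Omega(D)$ in Theorem 3, and every controller with polynomially many queries loses $\Omega(D/\log D)$ in Theorem 4. Part 3 of Theorem 4 shows that recallability cannot simply be dropped for controllers with few queries.

## VII. Conclusion

For systems of the form (1) with Gaussian priors, the worst-case price of sequential exploration against recallable dual control is the information gain, up to logarithms. The same price is paid in cost and in risk. It is attained by planning on a frozen nominal model, and no controller with polynomially many model queries improves on it by more than logarithms in the worst case.

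*Future work.* For arbitrary priors, our upper bound is quadratic in $\Gamma$, and we do not know whether it can be made linear. Theorem 1 uses Gaussian likelihood ratios, so it does not cover the general bounded disturbances of [1]. The prior is assumed to be correct, and the exact logarithmic factors remain open.

## References

[1] T. Lew, A. Sharma, J. Harrison, A. Bylard, and M. Pavone, "Safe active dynamics learning and control: A sequential exploration-exploitation framework," *IEEE Trans. Robotics*, 2022. arXiv:2008.11700.

[2] A. A. Feldbaum, "Dual control theory I," *Automation and Remote Control*, 1960.

[3] Y. Bar-Shalom and E. Tse, "Dual effect, certainty equivalence, and separation in stochastic control," *IEEE Trans. Automatic Control*, 1974.

[4] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," *CDC*, 2018.

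[5] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

[6] K. B. Naveed, M. Singh, D. R. Agrawal, and D. Panagou, "Trajectory planning for safe dual control with active exploration," arXiv:2604.15507.

[7] Y. As, B. Sukhija, L. Treven, C. Sferrazza, S. Coros, and A. Krause, "ActSafe: Active exploration with safety constraints for reinforcement learning," *ICLR*, 2025.

[8] M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros, and A. Krause, "Safe exploration via policy priors," arXiv:2601.19612.

[9] L. Boca de Giuli et al., "Goal-oriented safe active learning for predictive control using Bayesian recurrent neural networks," arXiv:2604.12542.

[10] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895.

[11] J. Z. Kolter and A. Y. Ng, "Near-Bayesian exploration in polynomial time," *ICML*, 2009.

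[12] A. Gupta, V. Nagarajan, and R. Ravi, "Approximation algorithms for optimal decision trees and adaptive TSP problems," *Mathematics of Operations Research*, 2017.

[13] Z. W. Lim, D. Hsu, and W. S. Lee, "Shortest path under uncertainty: Exploration versus exploitation," *UAI*, 2017.

[14] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, 2002.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[16] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[17] I. Mironov, "Rényi differential privacy," *IEEE Computer Security Foundations Symposium*, 2017.

[18] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Computing*, 2011.

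[19] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[20] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Functional Analysis*, 1976.

## Appendix

### A. Proof of Theorem 1

Let $\sigma\le2\lambda$ be the time at which the phase is recalled, or the time at which the mission ends if that comes first. Let $\mathcal G_t$ be generated by $\theta$, the controller's randomness, and the history through its decision at time $t$, before $y_t$ is observed. Let $P$ and $Q$ be the laws on $\mathcal G_\sigma$ under the true and nominal dynamics. Both give $\theta$ the law $b$. Under $Q$, the history is independent of $\theta$.

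Let $X$ be the loss incurred before any recall, plus, if a recall occurs, the expected loss of completing $p_\tau$ given $\theta$. Then $X$ is $\mathcal G_\sigma$-measurable and

$$1\le X\le4\lambda^2,\qquad V=\mathbb E_PX,\qquad W=\mathbb E_QX .$$

Put $\Delta_t=\Phi(z_t)\theta-m(z_t)$ and $v=1/(12\log\lambda)$, and define

$$E=\Big\{\sum_{t<\sigma}|\Delta_t|^2>v\Big\}.$$

*Step 1: the model error is small under $Q$.* Condition on the history. By (5), the weights $q_t=a(z_t)/s$ for $t<\sigma$ sum to at most $1$. Convexity gives

$$\exp\Big(\frac1{4s}\sum_{t<\sigma}|\Delta_t|^2\Big)\le1-\sum_{t<\sigma}q_t+\sum_{t<\sigma}q_t\exp\Big(\frac{|\Delta_t|^2}{4a(z_t)}\Big).$$

By independence and (4), the right side has conditional mean at most $K$. By (3), $v/(4s)=6\log\lambda+\log K$. Markov's inequality gives

$$Q(E)\le\lambda^{-6}. \tag{7}$$

*Step 2: moments of the likelihood ratio.* Let $\nu$ be the first $t<\sigma$ with $\sum_{j\le t}|\Delta_j|^2>v$, and let $\nu=\sigma$ if there is none. Since $\Delta_t$ is $\mathcal G_t$-measurable, $\nu$ is a bounded stopping time. Moreover,

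$$E=\{\nu<\sigma\}\in\mathcal G_\nu,\qquad\sum_{t<\nu}|\Delta_t|^2\le v .$$

The controller uses the same decision rule under both laws. With $\xi_t=y_t-m(z_t)$, the density of $P$ with respect to $Q$ on $\mathcal G_\nu$ is therefore

$$L=\exp\sum_{t<\nu}\big(\Delta_t^\top\xi_t-\tfrac12|\Delta_t|^2\big).$$

Under $Q$, $\xi_t$ is standard normal given $\mathcal G_t$. For every real $c$, optional stopping gives

$$\mathbb E_Q\exp\sum_{t<\nu}\big(c\,\Delta_t^\top\xi_t-\tfrac12c^2|\Delta_t|^2\big)=1 .$$

Hence $\mathbb E_QL^c\le e^{(c^2-c)v/2}$ whenever $c^2\ge c$. For $\alpha\ge1$, this yields

$$\mathbb E_QL^{1+\alpha}\le e^{\alpha^2v},\qquad\mathbb E_QL^{-\alpha}\le e^{\alpha^2v}. \tag{8}$$

*Step 3: exceptional events.* Cauchy–Schwarz, (7), and (8) with $\alpha=1$ give

$$P(E)=\mathbb E_Q[L\mathbf 1_E]\le e^{v/2}\lambda^{-3}\le2\lambda^{-3}.$$

Now take $\alpha=6\log\lambda$, so that $e^{-\alpha+\alpha^2v}=\lambda^{-3}$. Then

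$$P(L>e)\le e^{-\alpha}\,\mathbb E_QL^{1+\alpha}\le\lambda^{-3},\qquad Q(L<1/e)\le e^{-\alpha}\,\mathbb E_QL^{-\alpha}\le\lambda^{-3}.$$

*Step 4: comparison.* On $E^c$ we have $\nu=\sigma$, so there $L$ is also the density on $\mathcal G_\sigma$. Therefore

$$V\le\mathbb E_Q\big[LX\,\mathbf 1_{E^c\cap\{L\le e\}}\big]+4\lambda^2\cdot3\lambda^{-3}\le eW+12/\lambda,$$

$$W\le\mathbb E_P\big[L^{-1}X\,\mathbf 1_{E^c\cap\{L\ge1/e\}}\big]+4\lambda^2\cdot2\lambda^{-3}\le eV+8/\lambda .$$

Since $V,W\ge1$ and $e+12/50<3$, both inequalities follow. ∎

### B. Proof of Lemma 1

Fix $z$, and write $\Delta=\Phi(z)(\theta-\mu_t)$. Let $a_i$ be the diagonal entries of $\Phi(z)\Lambda_t^{-1}\Phi(z)^\top$, so that $\sum_ia_i\le a(z)$. If $a_i=0$, then row $i$ of $\Phi(z)$ vanishes, and we omit it.

We first record a consequence of sub-Gaussianity. Suppose $\mathbb Ee^{cY}\le e^{c^2/2}$ for all real $c$, and let $\zeta$ be an independent standard normal. Then

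$$\mathbb Ee^{Y^2/4}=\mathbb Ee^{\zeta Y/\sqrt2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2 .$$

If each $\Delta_i/\sqrt{a_i}$ satisfies this hypothesis, convexity with weights $a_i/a(z)$, as in Step 1 above, gives

$$\mathbb E\exp\big(|\Delta|^2/(4a(z))\big)\le\sqrt2. \tag{9}$$

Inputs depend only on observed data and independent randomness. The posterior is therefore the prior reweighted by $\exp\big(-\frac12\sum_{j<t}|y_j-\Phi(z_j)\theta|^2\big)$.

*Case (a).* Under $b$, $\Delta_i$ is centred Gaussian with variance $a_i$, so (9) applies.

*Case (b).* Let $b'$ be proportional to $e^{-|\theta|^2/2}b$. Its density is $e^{-\|\theta\|_{\Lambda_t}^2/2}$ times a log-concave function, and the same is true of each of its exponential tilts. Every law of this form has covariance at most $\Lambda_t^{-1}$ [21, Theorem 5.1].

The logarithmic moment generating function of $b'$ therefore has Hessian at most $\Lambda_t^{-1}$ everywhere. Since $\mu_t$ is the mean of $b'$, (9) holds under $b'$. On the unit ball, $db/db'\le e^{1/2}$. The integral in (4) is thus at most $\sqrt{2e}<3$.

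*Case (c).* Put $Z_t=\sum_{j<t}\Phi(z_j)^\top w_j$. Then $\mu_t-\theta=\Lambda_t^{-1}(Z_t-\theta)$. The operator norm of $\Phi(z)\Lambda_t^{-1}\Phi(z)^\top$ is at most its trace, so for every $z$,

$$\frac{|\Delta|^2}{4a(z)}\le\tfrac14\|\theta-\mu_t\|_{\Lambda_t}^2\le\tfrac12\|Z_t\|_{\Lambda_t^{-1}}^2+\tfrac12 . \tag{10}$$

For fixed $\eta\in\mathbb R^D$, the process $\exp\big(\eta^\top Z_t-\frac12\eta^\top(\Lambda_t-I)\eta\big)$ is a martingale with mean one. As in [15], integrating over $\eta\sim\mathcal N(0,I)$ shows that

$$(\det\Lambda_t)^{-1/2}\exp\big(\tfrac12\|Z_t\|^2_{\Lambda_t^{-1}}\big)$$

is also a martingale with mean one. Let $R_t$ be the posterior mean of $\exp\big(\frac14\|\theta-\mu_t\|_{\Lambda_t}^2\big)$. Stopping at $\min\{T,\lambda\}$ and using (10) gives

$$\mathbb E\big[R_T\mathbf 1_{\{T\le\lambda\}}\big]\le e^{\Gamma+1/2}.$$

By (10), the model is concentrated whenever $R_T\le K=\lambda^3e^{\Gamma+1}$. Markov's inequality completes the proof. ∎
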